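\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,setspace}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\tx}{\tilde{x}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{Cut Density and Tree Size in the Exact Computation of the Maximum Rank Correlation Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the size of the search tree that a mixed integer programming solver needs in order to prove that it has found the maximum rank correlation estimator. The data are $n$ i.i.d.\ observations with a fixed number $k$ of continuous regressors, subject to moment, smoothness and identification conditions. The solver may cover the parameter space by arbitrary convex pieces, and on each piece it may use every valid inequality that involves at most $r$ of the pairwise binary variables. For $1\le r\le n^{4/3}$ and any $\eps>0$, with probability tending to one, the smallest such proof has between $n^{-8}(n^{4/3}/r)^{(k-1)/2}$ and $n^{\eps}(n^{4/3}/r)^{(k-1)/2}$ leaves. Thus $n^{4/3}$ is the cut density at which the exponent stops growing with $k$. We also show that the smallest tree without cuts has $n^{\max\{2,2k/3\}+o_p(1)}$ nodes. With cuts of bounded density, the exponent grows linearly in $k$ even if arbitrary disjunctions on the binary variables are allowed.
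\end{abstract}

\onehalfspacing

\section{Introduction}

In this paper we ask how much search is needed to certify a global solution of the maximum rank correlation (MRC) problem. \citet{han} introduced the estimator for the model $y_i=D\circ F_0(x_i'\beta,\epsilon_i)$, in which $D$ and $F_0$ are unknown monotone maps and $x_i\in\R^k$. It maximizes the number of concordant pairs,
\begin{equation}\label{eq:mrc}
\sum_{i\ne j}1\{y_i>y_j\}\,1\{x_i'\beta>x_j'\beta\}.
\end{equation}
The limit theory of \citet{sherman} concerns the global maximizer of this step function, which local search cannot be relied on to find. \citet{st} rewrite \eqref{eq:mrc} as a mixed integer program (MIP) with one binary variable for each pair. A solver then returns either a proof of optimality or a bound on the remaining gap.

The cost of that proof is left open in their work. Their censored designs with two or three regressors are typically solved, while those with ten or twenty reach the time limit. A sample admits of order $n^{2(k-1)}$ linear orderings \citep{cover}, and one would like to know how much of this enumeration a solver can avoid. An analysis of the textbook algorithm would not settle the matter. Solvers tighten bounds, infer implications and add cutting planes, and a better family of cuts might remove the dependence on $k$ altogether.

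We make two contributions. The first covers all families of valid cuts at once. Define the density of a linear inequality as the number of binary variables in it. Let $T_n(r)$ be the least number of leaves in a proof of optimality that splits the parameter space into convex pieces and uses any number of locally valid inequalities of density at most $r$. Suppose that $k$ is fixed and that the data are i.i.d., with continuous regressors and a smooth, well identified population objective (Assumptions \ref{as:main} and \ref{as:dens}). We prove that for $1\le r\le n^{4/3}$ and every $\eps>0$, with probability tending to one,
\begin{equation}\label{eq:head}
n^{-8}\Big(\frac{n^{4/3}}{r}\Big)^{(k-1)/2}\ \le\ T_n(r)\ \le\ n^{\eps}\Big(\frac{n^{4/3}}{r}\Big)^{(k-1)/2}.
\end{equation}
The two sides differ by a power of $n$ that depends on neither $k$ nor $r$. The coefficient of $k$ in the exponent is therefore determined exactly, at every density. With sparse cuts it is one third of the coefficient for complete enumeration, and it reaches zero only when single cuts involve $n^{4/3}$ variables.

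The second contribution concerns the branching scheme, in the same setting. For the algorithm without cuts that \citet{st} describe, the smallest tree has $n^{\max\{2,2k/3\}+o_p(1)}$ nodes. At the other extreme, we allow arbitrary disjunctions on the binary variables together with all cuts of bounded density, and show that the exponent still grows linearly in $k$.

Several strands of earlier work are relevant. In econometrics, MIP formulations of related estimators are given by \citet{fs}, \citet{cl} and \citet{kt}. In integer programming, \citet{ddm1} and \citet{bdht} prove polynomial upper bounds on tree size for random programs with a fixed number of constraints. \citet{dmw} study how well sparse inequalities approximate a polytope, and our upper bound uses a sampling argument in the same spirit. \citet{bcdj} show that the sparsity of disjunctions can have a large effect on tree size. \citet{dt} and \citet{ddm2} prove exponential lower bounds for general disjunctions on constructed instances, and we borrow their use of Helly's theorem. The accumulation of small pieces around an optimum is known in global optimization as the cluster effect \citep{dk}; \citet{bcg} quantify it for black-box Lipschitz functions. Such bounds do not apply here, because cuts exploit the combinatorial structure of the objective. We know of no earlier result that determines the dependence of tree size on cut density, as \eqref{eq:head} does. Our lower bound rests on the fourth-moment method for thin sets of frequencies \citep{rudin}. Our upper bound uses random sampling of hyperplanes \citep{cs} and a resampling argument inspired by the perturbation methods in \citet{chatterjee}.

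Section 2 defines the proofs of optimality and states the main theorem. Section 3 treats the other branching schemes. Section 4 applies the results to the simulation designs of \citet{st}, and Section 5 concludes. The theorems are proved in the appendices.

\section{Exact Computation with Cutting Planes}

We begin with the program. Write $x_i=(u_i,\tx_i')'$ and $\beta=(1,\theta')'$, where $u_i$ is scalar and $\theta$ lies in a compact box $\Theta\subset\R^d$, with $d=k-1\ge1$. Let $N=\binom n2$ and $\cP=\{(i,j):y_i>y_j\}$. For a pair $e=(i,j)$ put $\tx_e=\tx_i-\tx_j$ and
\[
\ell_e(\theta)=u_i-u_j+\tx_e'\theta,\qquad z_e(\theta)=1\{\ell_e(\theta)>0\}.
\]
The objective is $F(\theta)=\sum_{e\in\cP}z_e(\theta)$, and $F^*$ is its maximum on $\Theta$. After the variables with zero objective coefficient are dropped, the program of \citet{st} is
\begin{equation}\label{eq:mip}
\max\sum_{e\in\cP}z_e\quad\text{subject to}\quad\theta\in\Theta,\quad (z_e-1)M_e<\ell_e(\theta)\le z_eM_e,\quad z_e\in\{0,1\},
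\end{equation}
where $M_e>\max_\Theta|\ell_e|$. Its feasible points are the vectors $(\theta,z(\theta))$. We work in exact arithmetic.

A weak or strict linear inequality in $(\theta,z)$ is \emph{valid on} $R\subset\Theta$ if $(\theta,z(\theta))$ satisfies it for every $\theta\in R$. Its \emph{density} is the number of nonzero coefficients on $z$. Let $P_r(R)$ be the set of real vectors $(\theta,z)$ that satisfy all inequalities of density at most $r$ valid on $R$, and let
\[
U_r(R)=\sup\Big\{\sum_{e}z_e:(\theta,z)\in P_r(R)\Big\}.
\]
For an integer gap $g\ge0$, define $T_n(r,g)$ as the least number of convex sets that cover $\Theta$ and satisfy $U_r(R)<F^*+g+1$. Since $F$ is integer valued, such a cover proves that $F\le F^*+g$. The quantity in \eqref{eq:head} is $T_n(r)=T_n(r,0)$.

This definition covers every solver that branches on single binary variables, or on linear functions of $\theta$, and adds valid cuts of density at most $r$. Each feasible leaf of its tree corresponds to a convex set $R$, and the relaxation at that leaf contains $P_r(R)$. The solver therefore needs at least $T_n(r,g)$ leaves, even if it is told the optimum in advance. Tightened constants $M_e$ and implied fixings have density one. Transitivity inequalities have density three. The combinatorial Benders cuts of \citet{cf}, taken from minimal infeasible subsystems, have density at most $k$.

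\begin{example}
Let $\Theta=[-5,5]$ and $M_e=7$. Take one observation $(y,u,\tx)=(1,0,0)$ and seven copies each of $(0,1,-1)$ and $(0,0,1)$. Seven pairs have $\ell_e=\theta-1$ and seven have $\ell_e=-\theta$, so $F^*=7$. The linear relaxation of \eqref{eq:mip} has value $13$. If $e$ and $e'$ are of different types, then $z_e+z_{e'}\le1$ is valid and has density two. Seven such cuts reduce the bound to $7$, and no branching is needed.
\end{example}

We impose the following conditions, with $w_i=(y_i,\tx_i)$. The distribution, $k$ and $\Theta$ do not change with $n$.

\begin{assumption}\label{as:main}
(i) The observations $Z_i=(y_i,x_i)$ are i.i.d., and $x_i$ has finite moments of all orders.
(ii) Given $w_i$, the regressor $u_i$ has an everywhere positive, twice continuously differentiable density. This density and its two derivatives are bounded uniformly in $w_i$.
(iii) The function $Q(\theta)=\Pr\{(y_1-y_2)\ell_{12}(\theta)>0\}$ has a unique maximizer $\theta_0$ on $\Theta$. The maximizer is interior, and $\nabla^2Q(\theta_0)$ is negative definite.
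\end{assumption}

\begin{assumption}\label{as:dens}
The vector $\tx_i$ has a bounded Lebesgue density.
\end{assumption}

The generalized regression model need not be correctly specified. From now on $r=r_n\ge1$ and $g=g_n$ are nonrandom integers, with $0\le g\le N^{1-a}$ for some fixed $a>0$, and
\[
\delta=\max\{N^{-1/3},(g/N)^{1/2}\}.
\]

\begin{theorem}\label{th:main}
Let Assumption \ref{as:main} hold and let $\eps>0$. The following statements hold with probability tending to one.
\begin{enumerate}
\item[(a)] $T_n(r,g)\le N^{\eps}\max\{1,(r\delta^2)^{-(k-1)/2}\}$. This bound is achieved by branching on single binary variables in a random order.
\item[(b)] If Assumption \ref{as:dens} also holds and $k\ge5$, then
\[
T_n(r,g)\ge N^{-\eps}\max\Big\{(N\delta)^{-4}(r\delta^2)^{-(k-4)/2},\ (N\delta)^{-1}(r\delta)^{-(k-2)}\Big\}.
\]
\end{enumerate}
\end{theorem}

For $g=0$ the first term in (b) is at least $N^{-11/3}(N^{2/3}/r)^{(k-1)/2}$. This gives \eqref{eq:head}, whose left side is below one when $k\le4$. The second term is the better one for sparse cuts. For bounded $r$ it yields
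\begin{equation}\label{eq:bounded}
n^{2(k-4)/3-\eps}\le T_n(r)\le n^{2(k-1)/3+\eps}.
\end{equation}
For $r\ge n^{4/3}$, part (a) gives $n^{o_p(1)}$ leaves in every fixed dimension. This counts leaves only, and finding such dense cuts may itself be expensive.

The exponents can be understood as follows. Although the estimator converges at rate $n^{-1/2}$, the degenerate part of the U-process makes $F$ rough on a smaller ball of radius $N^{-1/3}$. On this ball $F$ stays within about $N^{1/3}$ of its maximum. These are the scales of \citet{kp}, with pairs in the role of observations. A piece of diameter $h$ is crossed by about $Nh$ hyperplanes $\{\ell_e=0\}$, and cuts of density $r$ bound $F$ on it with an error of about $Nh/\sqrt r$. Pieces of diameter $\sqrt r\,N^{-2/3}$ are thus needed, and it takes $(N^{2/3}/r)^{d/2}$ of them to fill the ball.

Two steps turn this into a proof. For the lower bound, we show that no choice of cuts does much better than $Nh/\sqrt r$, whatever the shape of the piece. A valid cut corresponds to a nonnegative function of $\theta$ that jumps across the hyperplanes, and Lemma \ref{lm:fourier} bounds the Euclidean norm of many of its jumps by its integral. For the upper bound, we show that separating the exact maximizer from its close competitors does not raise the exponent. This is the purpose of Lemma \ref{lm:iso}.

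\section{Other Branching Schemes}

We first consider the algorithm without cuts. A \emph{plain tree} branches on one variable $z_e$ at each internal node. It bounds each node by the linear relaxation of \eqref{eq:mip}, with the branched variables fixed. Let $B_n(g)$ be the least number of nodes in a plain tree whose leaves are all infeasible or have a bound below $F^*+g+1$.

\begin{theorem}\label{th:plain}
Under Assumption \ref{as:main}, $B_n(g)=N^{1+o_p(1)}\delta^{-\max\{k-3,0\}}$. In particular, $B_n(0)=n^{\max\{2,2k/3\}+o_p(1)}$.
\end{theorem}

The result holds for any valid constants $M_e$. For $k\le3$ the smallest tree is nearly linear in the number of binary variables. For $k\ge4$, a normalized gap $g/N$ costs about $N(g/N)^{-(k-3)/2}$ nodes until the gap reaches $n^{-4/3}$. Closing it completely does not raise the exponent any further.

We next allow general disjunctions $\pi'z\le\pi_0$ or $\pi'z\ge\pi_0+1$, with arbitrary integer coefficients. These can describe nonconvex sets of parameter values, so Theorem \ref{th:main} does not apply. Let $G_n(r)$ be the least number of convex sets $K\subset\R^{\cP}$ that cover $\{0,1\}^{\cP}$ and satisfy
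\[
\sum_ez_e<F^*+1\quad\text{for all }(\theta,z)\in P_r(\Theta)\text{ with }z\in K.
\]
A tree of general disjunctions for \eqref{eq:mip}, strengthened by globally valid cuts of density at most $r$, has at least $G_n(r)$ leaves. Chv\'atal--Gomory cuts in $z$ of any density are covered if each is counted as a leaf, since such a cut is a disjunction with one infeasible side.

\begin{theorem}\label{th:general}
Under Assumptions \ref{as:main} and \ref{as:dens}, for every $\eps>0$, with probability tending to one,
\[
G_n(r)\ge N^{(k-32)/24-\eps}\,r^{-k}.
\]
\end{theorem}

The bound is informative only for $k>32$, and we do not claim that its constant is sharp. Together with Theorem \ref{th:plain}, it shows that for bounded $r$ the exponent is of exact order $k$ as $k$ becomes large.

\section{Illustration}

The simulations of \citet{st} take $x_i\sim N(0,I_k)$ and an independent error $\epsilon_i\sim N(0,\sigma^2)$. The outcome is $1\{x_i'\beta_0+\epsilon_i>0\}$ or $\max\{x_i'\beta_0+\epsilon_i,0\}$. Both designs satisfy our assumptions, of which only \ref{as:main}(ii) and \ref{as:main}(iii) need comment.

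Let $\Phi$ be the standard normal distribution function. Since $-1<(\log\Phi)''<0$, the density of $u_i$ given $w_i$ has the form $e^{-V}$ with $1\le V''\le1+\sigma^{-2}$. This gives (ii). For (iii), let $m=\E[\sgn(y_1-y_2)\mid x_1,x_2]$. By the monotone likelihood ratio property, $m$ has the sign of $\ell_{12}(\theta_0)$, and $|m|\ge|\Phi(x_1'\beta_0/\sigma)-\Phi(x_2'\beta_0/\sigma)|$. Integration over the wedge on which the two rankings disagree gives
\[
Q(\theta_0)-Q(\theta)=\E\big[|m|\,1\{\ell_{12}(\theta)\ell_{12}(\theta_0)<0\}\big]\ge c|\theta-\theta_0|^2
\]
on $\Theta$, for some $c>0$.

\begin{table}[ht]
\centering
\caption{Exponents of $n$ for Exact Certification}\label{tb}
\medskip
\begin{tabular}{lcccc}
\hline
 & $k=2$ & $k=3$ & $k=10$ & $k=20$\\
\hline
Linear orderings & 2 & 4 & 18 & 38\\
Nodes of the smallest plain tree & 2 & 2 & 20/3 & 40/3\\
Leaves with bounded $r$, upper bound & 2/3 & 4/3 & 6 & 38/3\\
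Leaves with bounded $r$, lower bound & 0 & 0 & 4 & 32/3\\
\hline
\end{tabular}
\end{table}

Table \ref{tb} evaluates Theorem \ref{th:plain} and \eqref{eq:bounded} at their dimensions. The contrast between the small and the large values of $k$ agrees qualitatively with their censored designs. Their binary design with $n=400$ is solved faster for $k=20$ than for $k=10$, which asymptotics with fixed $k$ do not explain. A possible reason is that a small sample with many regressors can be ranked perfectly, in which case the root bound is already exact.

\section{Conclusion}

For regular i.i.d.\ data with a fixed number of continuous regressors, we have determined how the size of a branch-and-cut proof of MRC optimality depends on cut density, up to a power of $n$ that is free of $k$. No family of sparse valid cuts changes the leading term of the exponent. Three questions remain. The additive constant in the exponent of \eqref{eq:head} is not determined. The constant for general disjunctions is not matched. Finally, Theorem \ref{th:main}(b) does not cover formulations with auxiliary variables, or cuts that are valid only for improving solutions. These are natural places to look for a faster exact method.

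\clearpage
\section*{Appendix A: Proof of Theorem \ref{th:main}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

We set up notation and prove six lemmas before turning to the theorem. Throughout, $\eps>0$ is small and fixed, and $n$ is large. The letters $c$ and $C$ denote positive constants free of $n$. A constant in an exponent, as in $N^{C\eps}$, is also free of $\eps$.

An event is \emph{overwhelming} if its complement has probability $O(N^{-q})$ for every $q$. We write $X\prec b$, or $X=O_\prec(b)$, if $\{|X|\le N^{\eps'}b\}$ is overwhelming for every $\eps'>0$. Such bounds hold simultaneously over families of polynomial size, and they follow from bounds on all moments. With $\Lambda_i=1+|\tx_i|$, we have $\max_i\Lambda_i\prec1$. Let $\Gamma\subset\Theta$ be a $1/N$-net with $O(N^d)$ points.

Two standard facts are used repeatedly. First, $m$ hyperplanes in $\R^d$ produce $O((1+m)^d)$ sign patterns. Second, let $X$ be a function of $n$ independent variables, and let $X^{(l)}$ be obtained by redrawing the $l$th. Burkholder's inequality for the Doob martingale gives, for $q\ge2$,
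\begin{equation}\label{eq:burk}
\|X-\E X\|_q\le C_q\sqrt n\,\max_l\|X-X^{(l)}\|_q .
\end{equation}

We also need a slightly perturbed sample. Partition $\R$ into intervals of length $n^{-1/2}$. Let $\mathcal G$ be generated by the $w_i$ and by the intervals that contain the $u_i$. Given $\mathcal G$, let $u_i^*$ be an independent copy of $u_i$. Put $Z_i^*=(y_i,u_i^*,\tx_i)$ and $\zeta_i=(Z_i,Z_i^*)$. The $\zeta_i$ are i.i.d., and $Z_i^*$ has the law of $Z_i$.

A kernel $\kappa(\zeta_1,\zeta_2)$ has \emph{width} $h\le C$ if $|\kappa|\le C$ and both $\E[|\kappa|\mid\zeta_1,w_2]$ and $\E[|\kappa|\mid w_1,\zeta_2]$ are at most $Ch\Lambda_1\Lambda_2$. Let $f_\theta(Z_1,Z_2)=1\{(y_1-y_2)\ell_{12}(\theta)>0\}$, so that $F(\theta)=\sum_{i<j}f_\theta(Z_i,Z_j)$. By Assumption \ref{as:main}(ii), the kernel $1\{|\ell_{12}(\theta)|\le h|\tx_{12}|\}$ has width $h$. Hence $f_\theta-f_{\theta'}$ has width $|\theta-\theta'|$, also when either argument is starred.

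\begin{lemma}\label{lm:kernel}
If $\kappa$ has width $h$, then $\sum_{j\ne i}(|\kappa(\zeta_i,\zeta_j)|+|\kappa(\zeta_j,\zeta_i)|)\prec1+nh$ for each $i$. If $\kappa$ is also symmetric, with degenerate Hoeffding component $\kappa^\circ$, then
\[
\sum_{i<j}\kappa^\circ(\zeta_i,\zeta_j)\prec1+\sqrt{Nh},\qquad
\sum_{i<j}\kappa(\zeta_i,\zeta_j)-N\E\kappa\prec1+\sqrt{Nh}+Nh/\sqrt n .
\]
\end{lemma}

\begin{proof}
The first bound is Bernstein's inequality given $\zeta_i$.

The kernel $\kappa^\circ$ also has width $h$. Expand an even moment of order $q$ of its sum over multigraphs with $q$ edges. A term vanishes unless every vertex has degree at least two, so a nonzero term has $j\le q$ vertices. A spanning forest then has at least $j/2$ edges. Bound the other factors by a constant, condition on all $w_i$, and integrate out the leaves of the forest one at a time. The term is at most $C_qh^{j/2}$. There are at most $C_qn^j$ such terms, so the moment is at most $C_q(1+n\sqrt h)^q$.

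The linear Hoeffding component is $n-1$ times a sum of $n$ centered i.i.d.\ variables whose $L^q$ norms are $O(h)$. This gives the last bound.
\end{proof}

Let $K(R)$ be the number of pairs whose hyperplane meets $R$. Let $D(\theta,\theta')$ be the number of $e\in\cP$ with $z_e(\theta)\ne z_e(\theta')$.

\begin{lemma}\label{lm:count}
For $\theta,\theta'\in\Theta$,
\begin{equation}\label{eq:rho}
\Pr(f_\theta\ne f_{\theta'})\ge c|\theta-\theta'|.
\end{equation}
Simultaneously for all $R\subset\Theta$ and $\theta,\theta'\in\Theta$,
\[
K(R)\prec1+N\diam R,\qquad D(\theta,\theta')\ge cN|\theta-\theta'|-O_\prec(1).
\]
\end{lemma}

\begin{proof}
Given $(w_1,w_2)$, the density of $u_1-u_2$ is continuous and positive. Let $\underline p>0$ be its minimum over $\{-\tx_{12}'\theta:\theta\in\Theta\}$. The left side of \eqref{eq:rho} is at least $\E[1\{y_1\ne y_2\}\,\underline p\,|\tx_{12}'(\theta-\theta')|]$. This seminorm of $\theta-\theta'$ is a norm, since otherwise $Q$ would be constant along some direction.

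Lemma \ref{lm:kernel} gives the bound on $K$ for balls with centers in $\Gamma$ and dyadic radii of at least $1/N$. The bound for all $R$ follows by inclusion. The same lemma and \eqref{eq:rho} give the bound on $D$ for points of $\Gamma$. Moving any point to $\Gamma$ changes $O_\prec(1)$ signs.
\end{proof}

Let $\tau(Z_1,\theta)=\E[f_\theta\mid Z_1]$. If $\Pi(\cdot\mid w)$ is the conditional distribution function of $u$, then
\[
\tau(Z_1,\theta)=\Pr(y_2>y_1\mid Z_1)+\E\big[\sgn(y_1-y_2)\,\Pi(u_1+\tx_{12}'\theta\mid w_2)\bigm| Z_1\big].
\]
The derivatives of $\tau$ in $(u_1,\theta)$ up to order three are therefore bounded by $C\Lambda_1^3$. Put $\psi(Z)=-2\{\nabla^2Q(\theta_0)\}^{-1}\nabla_\theta\tau(Z,\theta_0)$.

\begin{lemma}\label{lm:quad}
There is a point $\bar\theta=\theta_0+n^{-1}\sum_i\psi(Z_i)+O_\prec(n^{-1})$ such that, simultaneously on $\Theta$,
\[
cN|\theta-\bar\theta|^2-O_\prec(N^{1/3})\le F^*-F(\theta)\le CN|\theta-\bar\theta|^2+O_\prec(N^{1/3}).
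\]
\end{lemma}

\begin{proof}
Write $F=NH+W$, where $H=Q+\frac2n\sum_i\{\tau(Z_i,\cdot)-Q\}$ and $W$ is degenerate. Moment bounds on $\Gamma$ and the derivative bounds give $\sup_\Theta|\nabla^j(H-Q)|\prec n^{-1/2}$ for $j\le2$. By Assumption \ref{as:main}(iii), on an overwhelming event $H$ has a unique maximizer $\bar\theta$, and $H(\bar\theta)-H(\theta)$ lies between $c|\theta-\bar\theta|^2$ and $C|\theta-\bar\theta|^2$. A Taylor expansion of $\nabla H(\bar\theta)=0$ gives the formula for $\bar\theta$.

Lemmas \ref{lm:kernel} and \ref{lm:count} give $W(\theta)-W(\bar\theta)\prec1+\sqrt{Nh}$ uniformly, where $h=|\theta-\bar\theta|$. For any $c'>0$, Young's inequality gives $N^{\eps}\sqrt{Nh}\le c'Nh^2+CN^{1/3+4\eps/3}$. Both bounds follow.
\end{proof}

Let $\mathcal L(t)=\{\theta\in\Theta:F(\theta)\ge F^*-t\}$. Lemma \ref{lm:quad} does not show that this set continues to shrink once $t<N^{1/3}$. The next lemma does.

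\begin{lemma}\label{lm:iso}
With probability tending to one, for all $t\ge1$,
\[
\diam\mathcal L(t)\le N^{\eps}\min\{tN^{-2/3},(t/N)^{1/2}\}.
\]
\end{lemma}

\begin{proof}
Lemma \ref{lm:quad} covers $t\ge N^{1/3}$. Fix $t\in[1,N^{1/3}]$, and let $\hat\theta$ maximize $F$ on $\Gamma$. Let $\mathcal A$ be the event that some $\theta\in\Gamma$ satisfies
\begin{equation}\label{eq:rival}
F(\theta)\ge F(\hat\theta)-t,\qquad|\theta-\hat\theta|\ge tN^{-2/3+3\eps}.
\end{equation}
We show that $\Pr(\mathcal A)\le2N^{-\eps/2}$. The lemma then follows from a union bound over dyadic $t$ and a change of $\eps$, because moving to $\Gamma$ changes $F$ by $O_\prec(1)$.

Put $s=tN^{-1/3-\eps}$, and let $\xi_i$ be independent Bernoulli$(s)$ variables. Let $F^\xi$ be the objective after $Z_i$ is replaced by $Z_i^*$ whenever $\xi_i=1$. Define the regret $\mathcal R=\max_\Gamma F^\xi-F^\xi(\hat\theta)\ge0$. We write $\E_\xi$ for expectation given all $\zeta_i$.

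\emph{Step 1: the expected regret is small.} The process $J=s^{-1}(\E_\xi F^\xi-F)$ is a U-process with kernel
\[
(s-2)f_\theta(Z_1,Z_2)+(1-s)\{f_\theta(Z_1^*,Z_2)+f_\theta(Z_1,Z_2^*)\}+sf_\theta(Z_1^*,Z_2^*).
\]
It has mean zero and first projection $\tau(Z_1^*,\theta)-\tau(Z_1,\theta)$. Since $|u_1-u_1^*|\le n^{-1/2}$, the increment of this projection over a distance $h$ is at most $Cn^{-1/2}h\Lambda_1^3$. With Lemma \ref{lm:kernel} we obtain, on $\Gamma$,
\begin{equation}\label{eq:J}
J(\theta)-J(\theta')\prec1+\sqrt{N|\theta-\theta'|}.
\end{equation}

Let $\theta_c\in\Gamma$ be nearest to $\theta_0+n^{-1}\sum_i\E[\psi(Z_i)\mid\mathcal G]$. The variables $\psi(Z_i)-\E[\psi(Z_i)\mid\mathcal G]$ are centered, i.i.d.\ and bounded by $Cn^{-1/2}\Lambda_i^3$. Lemma \ref{lm:quad} therefore gives $|\hat\theta-\theta_c|\prec N^{-1/3}$.

Given $\mathcal G$, the processes $F^\xi$ and $F$ have the same law. Hence $\E J(\theta_c)=0$ and $\E\max_\Gamma F^\xi=\E F(\hat\theta)$. By \eqref{eq:J} and $|J|\le CN$,
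\begin{equation}\label{eq:regret}
\E\mathcal R=s\,\E[J(\theta_c)-J(\hat\theta)]\le sN^{1/3+\eps/2}=tN^{-\eps/2}.
\end{equation}

\emph{Step 2: resampling moves differences of the objective.} Fix $\theta,\theta'\in\Gamma$ at a distance $h$ with $tN^{-2/3+3\eps}\le h\le N^{-1/3+\eps}$. Let $\phi=f_\theta-f_{\theta'}$ and $Y=F^\xi(\theta)-F^\xi(\theta')$. Then $Y-\E_\xi Y=Y_1+Y_2$, where $Y_j$ is multilinear and homogeneous of degree $j$ in the variables $\xi_i-s$. Here $Y_1=\sum_i(\xi_i-s)b_i$, with $b_i=\sum_{j\ne i}\kappa(\zeta_i,\zeta_j)$ and
\[
\kappa=(1-s)\{\phi(Z_1^*,Z_2)-\phi(Z_1,Z_2)\}+s\{\phi(Z_1^*,Z_2^*)-\phi(Z_1,Z_2^*)\}.
\]

We claim that $\E\kappa^2\ge ch$. The two braces have the same law and $s\to0$, so it suffices to treat the first. If $\phi(Z_1,Z_2)$ and $\phi(Z_1^*,Z_2)$ are both nonzero, then $|\ell_{12}(\theta)|\le h|\tx_{12}|$ and $|u_1-u_1^*|\le2h|\tx_{12}|$. For each interval $I$ of the partition, the density bound gives $\Pr(u_1\in I,\,|u_1-u_1^*|\le b)\le Cb$. Truncate the regressors at $N^{\eps}$, integrate over $u_2$, and sum over the $O(N^\eps\sqrt n)$ intervals. The probability that both values are nonzero is then at most $N^{C\eps}\sqrt n\,h^2=o(h)$. The claim follows from \eqref{eq:rho}.

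Conditioning on $\zeta_i$ shows that $\E b_i^2\ge(n-1)\E\kappa^2$. Thus $\E\sum_ib_i^2\ge cNh$. By Lemma \ref{lm:kernel}, $b_{\max}=\max_i|b_i|\prec1+nh$, and redrawing one $\zeta_l$ changes $\sum_ib_i^2$ by $O_\prec((1+nh)^2)$. In our range of $h$ we have $\sqrt n(1+nh)^2\le CN^{-1/12+\eps}Nh$. By \eqref{eq:burk}, on an overwhelming event and for all such $\theta,\theta'$,
\[
\sigma^2:=\E_\xi Y_1^2\ge csNh\ge ct^2N^{2\eps},\qquad
\sigma^2/b_{\max}\ge cN^{-\eps}\min\{sNh,sn\}\ge ctN^{\eps}.
\]
Since $\E_\xi Y_1^4\le3\sigma^4+b_{\max}^2\sigma^2$, H\"older's inequality gives
\[
\E_\xi|Y_1|\ge\tfrac12\min\{\sigma,\sigma^2/b_{\max}\}\ge ctN^\eps.
\]
Redrawing each $\xi_i$ with probability $1/2$ and averaging is a contraction on $L^1$. It maps $Y_1+Y_2$ to $Y_1/2+Y_2/4$. Hence $\E_\xi|Y_1|\le5\E_\xi|Y_1+Y_2|$, and so $\E_\xi(Y-\E_\xi Y)_+\ge ctN^\eps$.

\emph{Step 3: conclusion.} Work on $\mathcal A$ and on the overwhelming events above. Take $\theta$ from \eqref{eq:rival} and $\theta'=\hat\theta$. Lemma \ref{lm:quad} places their distance in the range of Step 2. By \eqref{eq:rival} and \eqref{eq:J}, $\E_\xi Y\ge-2t$. Therefore
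\[
\E_\xi\mathcal R\ge\E_\xi Y_+\ge ctN^\eps-2t\ge t.
\]
Comparison with \eqref{eq:regret} gives $\Pr(\mathcal A)\le2N^{-\eps/2}$.
\end{proof}

The next two lemmas are for the lower bound. They use Assumption \ref{as:dens} and $d\ge4$. Fix a nonrandom $\omega\in[\delta^2,\delta]$ and put $\eta=N^{\eps/(10d)}$. Call an ellipsoid $\{\theta_\circ+Av:|v|\le1\}\subset\Theta$ \emph{admissible} if the entries of $\theta_\circ$ and $A$ are multiples of $N^{-d-1}$, the operator norm $\lambda=\|A\|$ is at most $\delta$, and
\begin{equation}\label{eq:weak}
|\det A|\ge N^\eps(N\delta)\,\delta\,\omega^{d-1}.
\end{equation}
Call it \emph{large} if it also satisfies the stronger condition
\begin{equation}\label{eq:strong}
|\det A|\ge N^\eps(N\delta)^4\,\delta^3\omega^{d-3}.
\end{equation}
There are polynomially many admissible ellipsoids. For each of them, all semi-axes exceed $N^{-d}$, and $L=\lambda/\omega$ lies between $N^{2/(3d)}$ and $N^{1/3}$.

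In the coordinate $v$, the hyperplane of $e\in\cP$ has unit normal $\nu_e=A'\tx_e/|A'\tx_e|$. We use the following terms.
\begin{itemize}
\item The pair $e$ is \emph{crossing} if its hyperplane meets $\{|v|\le1/d\}$, and \emph{central} if it meets $\{|v|\le1/(4d)\}$.
\item The set $\cI$ consists of the central pairs $e$ such that $\dist(\nu_{e'},\R\nu_e)>16\eta/L$ for every other crossing pair $e'$.
\item A quadruple $(e_1,\dots,e_4)$ of crossing pairs, with repetitions allowed, is \emph{resonant} if $e_1$ contains an observation that is not in $e_2,e_3,e_4$, and $\nu_{e_1}$ is within $16\eta/L$ of the span of $\nu_{e_2},\nu_{e_3},\nu_{e_4}$.
\end{itemize}

\begin{lemma}\label{lm:generic}
With probability tending to one, the following hold.
\begin{enumerate}
\item[(a)] The lines $\R\tx_e$ of distinct pairs make angles of at least $N^{-3}$.
\item[(b)] Every admissible ellipsoid has $|\cI|\ge cN\lambda$.
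\item[(c)] For every large ellipsoid, the crossing pairs can be divided into at most $C$ classes, none of which contains a resonant quadruple.
\end{enumerate}
\end{lemma}

\begin{proof}
The event $\max_e|\tx_e|\le\eta$ is overwhelming, so we count only configurations whose pairs satisfy this bound. Part (a) follows from the bounded density of $\tx_i$ and a union bound.

Suppose that $e$ contains an observation on which we have not conditioned. Then $A'\tx_e$ has a conditional density of at most $C/|\det A|$. If $\nu_e$ is within $16\eta/L$ of a given subspace of dimension at most $j$, then $A'\tx_e$ is within $16\eta^2\omega$ of it and has length at most $\delta\eta$. This event has conditional probability at most
\[
\pi_j=C\eta^{2d}\delta^j\omega^{d-j}/|\det A|.
\]
If we also condition on $w$ for that observation, $e$ is crossing with probability at most $C\delta\eta$.

(b) Apply \eqref{eq:rho} along the longest axis of the ellipsoid. It shows that a given pair is untied and central with probability at least $c\lambda$. Given its two observations, the expected number of crossing pairs that exclude it from $\cI$ is at most $CN\delta\eta\pi_1$, which is $o(1)$ by \eqref{eq:weak}. Hence $\E|\cI|\ge cN\lambda$.

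Redrawing one observation creates or removes $O_\prec(1+n\lambda)$ crossing pairs, by Lemma \ref{lm:kernel}. The normals in $\cI$ are separated, so each of these pairs affects only $O(1)$ members of $\cI$, before or after the change. Thus \eqref{eq:burk} gives $|\cI|-\E|\cI|\prec\sqrt n(1+n\lambda)$. This is polynomially smaller than $N\lambda$, because $N\lambda\ge N^{1/3}$.

(c) A quadruple whose spanning forest has $j\le4$ edges involves at most $2j$ observations. Given all $w_i$, its pairs are all crossing with probability at most $(C\delta\eta)^j$. By \eqref{eq:strong}, the expected number of resonant quadruples is at most
\[
C(N\delta\eta)^4\pi_3\le N^{-\eps/2}.
\]
By independence, there are $q$ resonant quadruples on disjoint sets of observations with probability at most $N^{-q\eps/2}$. Choose the constant $q$ large enough for a union bound over ellipsoids. A maximal disjoint family then supplies a set $S$ of at most $8q$ observations that meets every resonant quadruple. The crossing pairs that avoid $S$ form one class.

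Now condition on an observation $i$, and repeat the argument for quadruples whose four pairs all contain $i$. Disjointness now refers to the other observations, and we include $i$ in the union bound. After at most $4q$ pairs are removed, the crossing pairs that contain $i$ have no resonant quadruple. For each $i\in S$ this gives one class and at most $4q$ singleton classes. A pair that falls in several classes is assigned to one of them.
\end{proof}

\begin{lemma}\label{lm:fourier}
On the event of Lemma \ref{lm:generic}, let $\mu$ be the uniform distribution on an admissible ellipsoid. Let $f(\theta)=c_0+b'\theta+\sum_{e\in\cP}c_ez_e(\theta)$ have arbitrary real coefficients, and put $\|f\|=\int|f|\,d\mu$. Then
\[
\max_{e\in\cI}|c_e|\le CL\|f\|.
\]
If the ellipsoid is large, then also
\[
\Big(\sum_{e\in\cI}c_e^2\Big)^{1/2}\le C\eta^{d/2}L\|f\|.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a crude bound.} Let $e$ be crossing. The ellipsoid contains a Euclidean ball of radius $N^{-d}/2$ centered on the hyperplane of $e$. Consider the concentric disc of half that radius in this hyperplane. By Lemma \ref{lm:generic}(a), the fraction of the disc within $N^{-d-5}$ of any one other hyperplane is $O(N^{-2})$. So the ellipsoid contains a ball of radius $N^{-d-5}$ that is bisected by $e$ and meets no other hyperplane.

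On that ball $f$ is an affine function plus $c_ez_e$, which gives $|c_e|\le N^C\|f\|$. On $\{|v|\le1/d\}$ we can therefore write $f=f_0+\sum_{e\text{ crossing}}c_ez_e$, where $f_0$ is affine in $v$ and all coefficients are at most $N^C\|f\|$ in absolute value.

\emph{Step 2: Fourier coefficients.} Fix a smooth function $\varphi(v)\in[0,1]$ that is supported in $\{|v|\le1/d\}$ and equals one on $\{|v|\le1/(2d)\}$. We regard $\varphi f$ as a function on the torus $[-\pi,\pi]^d$. For $m\in\mathbb Z^d$ put
\[
\phi_e(m)=\int\varphi\,z_e\,\mathrm e^{-\mathrm im'v}dv,\qquad m=m_\parallel\nu_e+m_\perp,\quad m_\perp'\nu_e=0.
\]
Integration by parts in directions parallel to the hyperplane gives $|\phi_e(m)|\le C_q(1+|m_\perp|)^{-q}$ for every $q$. Two integrations by parts along $\nu_e$ give
\[
\phi_e(m)=\frac1{\mathrm im_\parallel}\int_{\{\ell_e=0\}}\varphi\,\mathrm e^{-\mathrm im'v}+O(m_\parallel^{-2}).
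\]

If $|m_\perp|\le\sqrt d$, then $|m_\perp'v|\le1/2$ on the support of $\varphi$. For central $e$ the surface integral then has modulus at least $c$. Consequently, for each central $e$ there is a set $\mathcal M_e$ of at least $cL$ lattice points with
\begin{equation}\label{eq:coef}
L\le|m|\le3L,\qquad|m_\perp|\le\sqrt d,\qquad|\phi_e(m)|\ge c/L .
\end{equation}

For each crossing pair define the tube
\[
\mathcal T_e=\{m\in\mathbb Z^d:L/2\le|m|\le4L,\ \dist(m,\R\nu_e)\le\eta\}.
\]
It has at most $CL\eta^d$ points. Both $\eta$ and $L$ are at least positive powers of $N$. By Step 1, for $L/2\le|m|\le4L$ and every $q$,
\begin{equation}\label{eq:tubes}
\widehat{\varphi f}(m)=\sum_{e:\,m\in\mathcal T_e}c_e\phi_e(m)+O(N^{-q}\|f\|).
\end{equation}
If $e\in\cI$, its tube meets no other tube. Since $|\widehat{\varphi f}(m)|\le C\|f\|$, the first assertion follows from \eqref{eq:coef} and \eqref{eq:tubes}.

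\emph{Step 3: a fourth-moment bound.} Let $\chi$ be smooth, supported in $\{1/2\le|\cdot|\le4\}$, and equal to one on $\{1\le|\cdot|\le3\}$. By Poisson summation, the multiplier $\chi(m/L)$ is convolution with a kernel of bounded $L^1$ norm. Apply it to $\varphi f$, discard the frequencies outside the tubes, and call the result $\Psi$. By \eqref{eq:tubes} the discarded part is negligible. Parseval's identity on the disjoint sets $\mathcal M_e$, $e\in\cI$, then gives
\begin{equation}\label{eq:norms}
\|\Psi\|_1\le C\|f\|,\qquad\|\Psi\|_2\ge cL^{-1/2}\Big(\sum_{e\in\cI}c_e^2\Big)^{1/2}-\|f\|.
\end{equation}

Assign each frequency of $\Psi$ to one tube that contains it. This gives an orthogonal decomposition $\Psi=\sum_e\Psi_e$, in which
\[
\|\Psi_e\|_4^4\le\|\Psi_e\|_\infty^2\|\Psi_e\|_2^2\le CL\eta^d\|\Psi_e\|_2^4 .
\]

Take four pairs from one class $\mathcal C$ of Lemma \ref{lm:generic}(c), and suppose that $\int\Psi_{e_1}\Psi_{e_2}\overline{\Psi_{e_3}}\,\overline{\Psi_{e_4}}\ne0$. Then $m_1+m_2=m_3+m_4$ for some $m_l\in\mathcal T_{e_l}$. Each of the four normals is therefore within $16\eta/L$ of the span of the other three. As the class has no resonant quadruple, every observation involved occurs in at least two of the four pairs. The pairs thus form two doubled edges (possibly equal), a four-cycle, or a triangle with one doubled edge.

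Let $\mathsf A$ be the symmetric $n\times n$ matrix with entries $\|\Psi_e\|_4$ for $e\in\mathcal C$ and zero elsewhere. By H\"older's inequality, the three types contribute at most constant multiples of
\[
\|\mathsf A\|_F^4,\qquad\operatorname{tr}\mathsf A^4,\qquad\sum_{i,j}(\mathsf A_{ij})^2(\mathsf A^2)_{ij},
\]
and each of these is at most $\|\mathsf A\|_F^4$, where $\|\cdot\|_F$ is the Frobenius norm. Summing over the bounded number of classes, we obtain $\|\Psi\|_4\le C(L\eta^d)^{1/4}\|\Psi\|_2$. Since $\|\Psi\|_2^3\le\|\Psi\|_1\|\Psi\|_4^2$, it follows that
\[
\|\Psi\|_2\le C(L\eta^d)^{1/2}\|\Psi\|_1.
\]
Combining this with \eqref{eq:norms} proves the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(b)]
For the first term take $\rho=\sqrt r$ and work with large ellipsoids. For the second take $\rho=r$ and work with admissible ones. Put $\omega=N^{2\eps}\rho\delta^2$. If $\omega>\delta$, the term in question is at most $N^{C\eps}$ and there is nothing to prove.

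Suppose that a convex set $R$ contains such an ellipsoid, lying inside the ball $B(\bar\theta,\delta)$. Let $\mu$ be uniform on the ellipsoid, and define
\[
\bar z_e=\int z_e\,d\mu+\gamma\,1\{e\in\cI\},\qquad\gamma=\frac{c_1}{\rho\,\eta^{d/2}L}.
\]
Consider an inequality $c_0+b'\theta+\sum_ec_ez_e\ge0$, or its strict version, that is valid on $R$ and has density at most $r$. The associated function $f$ is nonnegative on $R$, so $\int f\,d\mu=\|f\|$. Lemma \ref{lm:fourier} gives
\[
\sum_{e\in\cI}|c_e|\le C\rho\,\eta^{d/2}L\|f\|,
\]
where we use the Cauchy--Schwarz inequality when $\rho=\sqrt r$. For a small constant $c_1$, the left side of the cut at $(\theta_\circ,\bar z)$ is therefore
\[
\int f\,d\mu+\gamma\sum_{e\in\cI}c_e\ge\tfrac12\|f\|.
\]
This is positive if the cut is strict. Hence $(\theta_\circ,\bar z)\in P_r(R)$.

By Lemmas \ref{lm:quad} and \ref{lm:generic}(b), and because $g+1\le2N\delta^2$,
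\[
U_r(R)\ge\int F\,d\mu+\gamma|\cI|\ge F^*-N^{1+\eps}\delta^2+c\eta^{-d/2}N^{1+2\eps}\delta^2\ge F^*+g+1 .
\]
So no member of a cover counted by $T_n(r,g)$ contains such an ellipsoid.

By John's theorem and rounding, a convex subset of $B(\bar\theta,\delta)$ with volume $V\ge N^{-d}$ contains an ellipsoid whose entries are multiples of $N^{-d-1}$ and which has $|\det A|\ge cV$. Each member of the cover therefore meets $B(\bar\theta,\delta)$ in a set of volume at most $C$ times the right side of \eqref{eq:strong} in the first case, and of \eqref{eq:weak} in the second. The ball lies in $\Theta$ and has volume $c\delta^d$. Thus, in the two cases respectively,
\[
T_n(r,g)\ge cN^{-\eps}(N\delta)^{-4}(\delta/\omega)^{d-3},\qquad T_n(r,g)\ge cN^{-\eps}(N\delta)^{-1}(\delta/\omega)^{d-1}.
\]
Substituting for $\omega$ and renaming $\eps$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(a)]
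We first show that
\begin{equation}\label{eq:sample}
U_r(R)\le\max_RF+CK(R)\sqrt{(\log N)/r}.
\end{equation}
Variables that are constant on $R$ are fixed by inequalities of density one. Draw $e_1,\dots,e_r$ independently and uniformly from the others, of which there are at most $K(R)$. The inequality $\sum_lz_{e_l}\le\max_{\theta\in R}\sum_lz_{e_l}(\theta)$ is valid on $R$ and has density at most $r$. Take its expectation, and apply Hoeffding's maximal inequality to the $O(N^d)$ sign patterns. This yields \eqref{eq:sample}.

Give each $e\in\cP$ an independent uniform label in $[0,1]$. At a node with region $R$, stop if $U_r(R)<F^*+g+1$. Otherwise branch on the variable with the smallest label among those not constant on $R$. Such a variable exists, and labels increase along every path.

For dyadic $t\ge1$, let $\cP_t$ be the set of pairs with label at most $1/t$. A \emph{$t$-cell} is a maximal subset of $\Theta$ on which these pairs have constant signs. Given the data, two sign patterns that differ in $j$ places agree on $\cP_t$ with probability at most $\exp(-j/t)$. A union bound and Lemma \ref{lm:count} show that all $t$-cells have diameter $O_\prec(t/N)$.

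Say that a branching has \emph{level} $t$ if its label lies in $(1/(2t),1/t]$. The top level, with $N\le t<2N$, also receives all smaller labels. At level $t$ the region $R$ satisfies $\diam R\prec t/N$, because below the top level it lies in a $2t$-cell. Hence $K(R)\prec t$. Put $t'=N^\eps t/\sqrt r$. By \eqref{eq:sample}, the branching can occur only if $t'\ge g+1$ and $R$ meets $\mathcal L(t')$.

By Lemma \ref{lm:iso}, all regions branched at level $t$ lie in one ball of radius
\[
N^{C\eps}\,\frac tN\Big(1+\frac{m_t}{\sqrt r}\Big),\qquad m_t=\min\{N^{1/3},(N/t')^{1/2}\}\le\frac1\delta.
\]
We center this ball at a maximizer of $F$, so it does not depend on the labels. By Lemma \ref{lm:count} and a binomial tail bound, it meets at most $N^{C\eps}(1+m_t/\sqrt r)$ hyperplanes of $\cP_t$. It therefore contains at most
\begin{equation}\label{eq:level}
N^{C\eps}(1+m_t/\sqrt r)^d
\end{equation}
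$t$-cells.

Each branching at level $t$ divides a union of $t$-cells into two nonempty unions of $t$-cells, and any two regions are nested or disjoint. So \eqref{eq:level} also bounds the number of branchings at level $t$. Summing over the $O(\log N)$ levels proves the result.
\end{proof}

\section*{Appendix B: Proofs of Theorems \ref{th:plain} and \ref{th:general}}
\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}

\begin{proof}[Proof of Theorem \ref{th:plain}]
\emph{Upper bound.} Use the random order from the preceding proof. Before each branching, first branch on every free variable that is constant on the current region. Each of these extra branchings has one infeasible child. Once they are done, the linear bound is at most $\max_RF+K(R)$, so the count \eqref{eq:level} applies with $r=1$.

There are at most $N$ extra branchings at the root and $O_\prec(t)$ after a branching at level $t$. Since $t(1+m_t)^2\le CN$, the number of nodes is at most
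\[
CN+N^{C\eps}\max_{t:\,t'\ge g+1}t(1+m_t)^d\le N^{1+C\eps}\delta^{-\max\{d-2,0\}}.
\]

\emph{Lower bound.} Fix a plain tree that certifies the gap $g$. Following the signs $z(\theta)$ from the root leads to a feasible leaf $l(\theta)$. At that leaf, a free variable with $z_e(\theta)=0$ can be raised arbitrarily close to $1-|\ell_e(\theta)|/M_e$ while $\theta$ is held fixed. The sum of these amounts is therefore at most $\Delta(\theta):=F^*+g+1-F(\theta)$.

Let $\rho_0$ be the inradius of $\Theta$, so that $M_e\ge\rho_0|\tx_e|$. Suppose that $|\theta-\theta'|\le\rho_0/2$. If $z_e(\theta)\ne z_e(\theta')$, then $|\ell_e|\le M_e/2$ at both points, and $z_e$ is free at the last common ancestor of the two leaves. On the path for which $z_e=0$, this variable is either fixed later or contributes at least $1/2$ at the leaf. The distance between the leaves in the tree thus satisfies
\begin{equation}\label{eq:treedist}
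\dist(l(\theta),l(\theta'))\ge D(\theta,\theta')-2\Delta(\theta)-2\Delta(\theta').
\end{equation}

Take $\theta=\bar\theta$ and $\theta'$ at a small fixed distance $h$. By Lemmas \ref{lm:count} and \ref{lm:quad}, the right side of \eqref{eq:treedist} is at least $cNh-CNh^2-o(N)$. The tree therefore has at least $cN$ nodes.

Next choose $c(N^{2\eps}\delta)^{-d}$ points in $B(\bar\theta,\delta)$ at mutual distances of at least $N^{2\eps}\delta^2$. At these points $\Delta\le3N^{1+\eps}\delta^2$. By \eqref{eq:treedist}, their leaves are at mutual distances of at least $cN^{1+2\eps}\delta^2$. A depth-first tour visits all of them and uses each edge twice. The tree thus has at least $N^{1-C\eps}\delta^{2-d}$ edges.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:general}]
We may assume that $k>32$. Put $m=\lfloor d/4\rfloor$, $\delta=N^{-1/3}$, $\omega=N^{2\eps}\delta^2$ and $B=B(\bar\theta,\delta)$. A \emph{conflict} is an assignment of binary values to at most $k$ pairs that no $\theta\in\Theta$ realizes.

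\emph{Step 1: a small cover gives a short list of conflicts.} The set $P_r(\Theta)$ is a finite intersection of convex sets, one for each support of at most $r$ binary variables. By Helly's theorem in $\R^d$, a vector $z$ lies in the projection of $P_r(\Theta)$ if and only if every $k$ of these sets admit a common $\theta$ at $z$. Each of these conditions is convex in $z$ and involves at most $kr$ coordinates.

By Helly's theorem in $\R^{\cP}$, for each member $K$ of the cover, at most $N+1$ of the conditions already exclude $K\cap\{\sum_ez_e\ge F^*+1\}$. If a binary vector violates one condition, no $\theta$ realizes its values on the coordinates involved. By Helly's theorem once more, it contains a conflict on those coordinates. We obtain a list of at most $CNr^kG_n(r)$ conflicts such that every binary $z$ with $\sum_ez_e\ge F^*+1$ contains one of them.

\emph{Step 2: many vectors must be excluded.} Rank the observations by the scores $u_i+\tx_i'\theta+\omega\Phi(y_i)$. The resulting binary vector is
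\[
z_e^\theta=1\{\ell_e(\theta)+\omega\Delta_e>0\},\qquad\Delta_e=\Phi(y_i)-\Phi(y_j)\in(0,1),\quad e=(i,j)\in\cP.
\]
Clearly $z^\theta\ge z(\theta)$. At a point of $\Gamma$, count the pairs with $-\omega\Delta_e+|\tx_e|/N<\ell_e\le-|\tx_e|/N$. The corresponding kernel has width $\omega$, and its mean is at least $c\omega$ by positivity of the density. Each pair counted has $z_e^\theta=1$ and $z_e(\theta)=0$ for all $\theta$ within $1/N$ of that point. By Lemmas \ref{lm:kernel} and \ref{lm:quad}, for all $\theta\in B$,
\[
\sum_ez_e^\theta\ge F(\theta)+cN\omega\ge F^*+1.
\]

\emph{Step 3: small forests are well conditioned.} Take $j\le m$ pairs that form a forest on the observations, and order them so that each contains a new observation. The $j$-dimensional volume $V$ spanned by their vectors $\tx_e$ is a product of distances to subspaces of codimension greater than $3m$. By Assumption \ref{as:dens}, for $\eps'>0$,
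\[
\E\big[V^{-3m}\,1\{\max_e|\tx_e|\le N^{\eps'}\}\big]\le CN^{dm\eps'}.
\]
There are at most $N^j$ such forests. Taking $\eps'$ small, we find that with probability tending to one every such forest has volume at least $N^{-j/(3m)-\eps}$. Its smallest singular value is then at least $N^{-j/(3m)-2\eps}$.

\emph{Step 4: one conflict excludes few vectors.} Fix a conflict, coded by signs $\sigma_e=\pm1$. Let $S$ be the set of $\theta\in B$ for which $z^\theta$ contains it, and suppose that $S$ has positive volume. By the minimax theorem there are weights $\alpha_e\ge0$, not all zero, such that $\sum_e\alpha_e\sigma_e\ell_e\le0$ on $\Theta$.

Some $\theta\in S$ has no tied scores, so the signs orient the pairs acyclically. View $\alpha$ as a flow on this directed graph. Its divergence is nonzero and determines the function $\sum_e\alpha_e\sigma_e\ell_e$. If the support contains an undirected cycle, push flow around the cycle until one weight vanishes. This preserves the divergence. We may thus assume that the support is a forest, with weights $1=\alpha_1\ge\alpha_2\ge\cdots$ on pairs $e_1,e_2,\dots$.

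On $S$ we have $\sigma_e\ell_e\ge-\omega$ for each pair of the conflict. Since the weighted sum is nonpositive, $|\ell_{e_j}|\le k\omega/\alpha_j$ on $S$. The weighted sum is nonpositive on all of $\Theta$, and it is at least $-k\omega$ at points bounded away from the boundary. Its gradient therefore satisfies
\[
\Big|\sum_j\alpha_j\sigma_{e_j}\tx_{e_j}\Big|\le C\omega.
\]
By Step 3, the sum of the first $j<m$ terms has length at least $N^{-j/(3m)-2\eps}$, which is much larger than $\omega$. By induction the support has at least $m$ pairs, and $\alpha_{j+1}\ge N^{-j/(3m)-3\eps}$ for $j<m$.

So $S$ lies in $m$ slabs. Let $V_m$ be the volume spanned by $\tx_{e_1},\dots,\tx_{e_m}$. Then
\[
\frac{\operatorname{vol}S}{\operatorname{vol}B}\le\frac{C(\omega/\delta)^m}{V_m\prod_{j\le m}\alpha_j}\le N^{-m/3+1/3+(m-1)/6+C\eps}=N^{-(m-1)/6+C\eps}.
\]
By Steps 1 and 2, the sets $S$ of the listed conflicts cover $B$. Therefore $G_n(r)\ge r^{-k}N^{(m-7)/6-C\eps}$. Since $m\ge(k-4)/4$, the theorem follows.
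\end{proof}

\end{document}
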